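# Every Set Has a Nearly Non-Expansive Projection: Sharp Condition-Free Bounds for Mahalanobis Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $w\in\mathbb R^p$ and $A\succeq0$, we study how much the Mahalanobis distance from $w$ to an unknown $\bar k$-sparse vector must grow when $w$ is replaced by a $k$-sparse vector. For Mahalanobis hard thresholding, Yuan and Li (2020) bounded the squared ratio by $1+\mathcal O(\kappa\sqrt{\bar k/(k-\bar k)})$, where $\kappa$ is a restricted condition number of $A$. We show that near non-expansion requires neither conditioning nor coordinate sparsity. For an arbitrary set $\mathcal D$ that is closed in the geometry of $A$, we construct an average $u$ of $m$ points of $\mathcal D$ such that

$$\|u-\bar w\|_A\le\Big(1+\frac1m\Big)\|w-\bar w\|_A\qquad\text{for all }\bar w\in\mathcal D.$$

A matching lower bound shows that the optimal ratio for sparse vectors, over all $A$, is exactly $1+1/\lfloor k/\bar k\rfloor$. Continuous operators, in contrast, must pay a squared ratio of order $\kappa\bar k/k$. A greedy variant attains ratio $1+4/m$ with $m$ ordinary projections. The same greedy step makes Nesterov acceleration possible over arbitrary non-convex sets: for a $\kappa$-conditioned objective, $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ gradients give a combination of $\mathcal O(\kappa)$ points of $\mathcal D$ whose value is at most $\epsilon$ above the minimum over $\mathcal D$.

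**Keywords:** hard thresholding, Mahalanobis distance, non-convex projection, acceleration, preconditioning.

## 1. Introduction

Let $\Sigma_k$ be the set of $k$-sparse vectors in $\mathbb R^p$, and let $\|x\|_A^2=x^\top Ax$ for $A\succeq0$. The Mahalanobis hard thresholding (MHT) operator is

$$\mathcal H_{A,k}(w)\in\arg\min_{\theta\in\Sigma_k}\|\theta-w\|_A.$$

Like every nearest-point map, it at most doubles the distance to a feasible point. Yuan and Li (2020) proved that for $\bar k<k$ and $\bar w\in\Sigma_{\bar k}$,

$$\|\mathcal H_{A,k}(w)-\bar w\|_A^2\le\min\Big\{4,\ 1+3\kappa(A,2k)\sqrt{\tfrac{3\bar k}{k-\bar k}}\Big\}\|w-\bar w\|_A^2,\tag{1}$$

where $\kappa(A,2k)$ is the condition number of $A$ on $\Sigma_{2k}$. This beats the trivial bound only when $k\gtrsim\kappa^2(A,2k)\,\bar k$. We allow the operator to be changed and ask:

*What is the smallest expansion ratio that a $k$-sparse operator can guarantee, and does it have to depend on $A$?*

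We answer this for a general model $\mathcal D\subseteq\mathbb R^p$. Throughout, $\mathcal D$ is nonempty and $A^{1/2}\mathcal D$ is closed, so a nearest point $\Pi(w)\in\arg\min_{v\in\mathcal D}\|v-w\|_A$ exists. Let $\mathcal D_m$ be the set of convex combinations of at most $m$ points of $\mathcal D$. For $\mathcal D=\Sigma_{\bar k}$, closedness holds for every $A$, the projection is $\Pi=\mathcal H_{A,\bar k}$, and $\mathcal D_m\subseteq\Sigma_{m\bar k}$.

We define the *averaged Mahalanobis thresholding* (AMT) operator by $\mathcal T_{A,m}(w):=\frac1m\sum_{i=1}^mv_i$, where $(v_1,\dots,v_m)\in\mathcal D^m$ minimizes

$$\Psi(v_1,\dots,v_m):=\Big\|\sum_{i=1}^m(v_i-w)\Big\|_A^2+\sum_{i=1}^m\|v_i-w\|_A^2.\tag{2}$$

The first term makes the errors of the $m$ points cancel. The second keeps each point near $w$.

### 1.1. Motivation

Iterative thresholding methods alternate a step that contracts the error with a step that restores the structure. If the first step contracts only slightly, the second must be nearly non-expansive. Such bounds are what freed iterative hard thresholding from restricted isometry assumptions. Their proofs compare the entries that are kept with those that are discarded. They are therefore tied to coordinates or singular values, and in a Mahalanobis norm the comparison costs a condition number.

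This cost works against the purpose of using a Mahalanobis norm. The mean squared error (MSE) of best subset selection involves no condition number, and a preconditioner is meant to remove one. Yet the preconditioned method of Yuan and Li (2020) is analyzed at sparsity of order $\kappa^2\bar k$ even when the preconditioner is perfect, and its MSE bound grows with that sparsity.

### 1.2. Main results

Our main result, Theorem 3, states that $u=\mathcal T_{A,m}(w)$ satisfies

$$\|u-\bar w\|_A\le\Big(1+\frac1m\Big)\|w-\bar w\|_A,\qquad \|u-w\|_A^2+\frac{m-1}{m+1}\|u-\bar w\|_A^2\le\|w-\bar w\|_A^2$$

for every $A$, every $\mathcal D$ and every $\bar w\in\mathcal D$. Theorem 4 gives a matching lower bound, so the answer to our question is exactly $1+1/\lfloor k/\bar k\rfloor$. Compared with (1), the condition number disappears and $\sqrt{\bar k/k}$ improves to $\bar k/k$.

The same rate is attained with $m$ calls to $\Pi$ (Theorem 6), and by one operator for all $\bar k$ at once (Theorem 7). Theorem 9 shows that the condition number is unavoidable for continuous operators and determines its cost.

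As the main application, Theorem 11 gives an accelerated first-order method for any $\mathcal D$ with a projection oracle. To our knowledge, its combination of $\mathcal O(\kappa\bar k)$ sparsity and $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ gradients is new even for ordinary hard thresholding. Theorem 15 gives the exact number of points needed to preserve convergence of a fixed-point iteration.

MHT is NP-hard for general $A$ (Natarajan, 1995), and we do not circumvent this. Our algorithms are efficient whenever $\Pi$ is. Examples include Euclidean projection onto sparse vectors, sparse probability vectors, low-rank matrices, signals with few jumps and permutation matrices.

**Paper organization.** Section 2 discusses earlier work. Section 3 states the expansion bounds, Section 4 derives their implications, and Section 5 concludes. Complete proofs are in the appendices.

## 2. Related Work

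For $A=I$, Li et al. (2016) and Shen and Li (2018) proved the squared ratio $1+\mathcal O(\sqrt{\bar k/(k-\bar k)})$ for hard thresholding. Jain et al. (2014) obtained linear convergence at sparsity $\mathcal O(\kappa^2\bar k)$.

Liu and Barber (2020) introduced the *relative concavity* of a thresholding operator. They showed that its optimal value for Euclidean sparsity is $\bar k/(k+\bar k)$, which reduces the required sparsity to $\mathcal O(\kappa\bar k)$, and they also treated low-rank matrices. Axiotis and Sviridenko (2021, 2022) reached the same order by adaptive regularization. At $k=m\bar k$ the constant of Liu and Barber is $1/(m+1)$. Our Lemma 1 attains this constant for every set and every metric. For general non-convex sets, projected gradient guarantees require a small condition number (Blumensath, 2011) or a good initialization (Barber and Ha, 2018).

Our construction has its closest antecedents in aggregation. Up to scaling, (2) is the $Q$-aggregation objective of Dai, Rigollet and Zhang (2012), with parameter $1/(m+1)$ and weights restricted to multiples of $1/m$. Optimizing the parameters in their greedy analysis gives a Pythagorean inequality with constant $1-\mathcal O(m^{-1/2})$, so the qualitative phenomenon is implicit there. For two points, the star estimator of Audibert (2007) satisfies such an inequality with constant $1/18$ (Liang et al., 2015). We obtain the optimal constant $(m-1)/(m+1)$ for every $m$. In optimization, the difference between $m^{-1/2}$ and $m^{-1}$ is the difference between $\kappa^2$ and $\kappa$ points.

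When all points of $\mathcal D$ are equidistant from $w$, the ratio $1+1/m$ follows from the optimal core-set theorem of Bădoiu and Clarkson (2008), which also uses an exchange argument. Unequal distances correspond to a weighted one-center problem. The core-set bound of Kumar and Yıldırım (2009) for that problem depends on the ratio of the weights, which is unbounded in our setting.

Our greedy step is the relaxed greedy step of Jones (1992) and Barron (1993). Nesting greedy steps inside an accelerated method follows conditional gradient sliding (Lan and Zhou, 2016). That method competes with the convex hull of a bounded set, and its number of points grows as $\epsilon\to0$. Khanna and Kyrillidis (2018) analyzed hard thresholding with momentum under an upper bound on the condition number.

## 3. Estimation Error Analysis of AMT

We first analyze the exact operator, then its greedy versions, and finally continuous operators. Notation is collected in Appendix A.

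### 3.1. A key lemma

**Lemma 1** *Suppose that $\Psi(v_1,\dots,v_m)$ cannot be decreased by replacing a single $v_i$ with another point of $\mathcal D$. Then $u=\frac1m\sum_iv_i$ satisfies*

$$\langle w-u,\bar w-u\rangle_A\le\frac1{m+1}\|u-\bar w\|_A^2\qquad\text{for all }\bar w\in\mathcal D.\tag{3}$$

**Proof** Replace each $v_i$ by $\bar w$ in turn and average the resulting inequalities. Because the two terms of (2) have equal weight, the quantities $\|v_i-w\|_A^2$ cancel exactly. See Appendix B.1. ∎

**Remark 2** Projection onto a convex set satisfies (3) with zero on the right. The lemma needs only blockwise optimality, and optimizing one block is one call to $\Pi$. Since $u$ is an average, it obeys every convex constraint that the points of $\mathcal D$ obey.

### 3.2. Results for exact AMT

**Theorem 3 (Expansion bound of AMT)** *Let $A\succeq0$, $m\ge1$ and $u=\mathcal T_{A,m}(w)$. For every $\bar w\in\mathcal D$,*

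$$\|u-\bar w\|_A\le\Big(1+\frac1m\Big)\|w-\bar w\|_A,\tag{4}$$

$$\|u-w\|_A^2+\frac{m-1}{m+1}\|u-\bar w\|_A^2\le\|w-\bar w\|_A^2.\tag{5}$$

*If $m\ge2$, then for every $x\in\mathbb R^p$,*

$$\|u-x\|_A^2\le\min_{\bar w\in\mathcal D}\|\bar w-x\|_A^2+\frac{m+1}{m-1}\|w-x\|_A^2.\tag{6}$$

**Proof** All three bounds follow from (3). See Appendix B.2. ∎

For $1\le\bar k\le k$, let $\mathcal E(k,\bar k)$ be the infimum of the constants $C$ with the following property: for every $p$ and every $A\succeq0$, some map $T:\mathbb R^p\to\Sigma_k$ satisfies

$$\|T(w)-\bar w\|_A\le C\|w-\bar w\|_A\qquad\text{for all }w\in\mathbb R^p,\ \bar w\in\Sigma_{\bar k}.$$

**Theorem 4 (Optimal expansion ratio)** *For all $1\le\bar k\le k$,*

$$\mathcal E(k,\bar k)=1+\frac1{\lfloor k/\bar k\rfloor}.$$

**Proof** The upper bound is (4). For the lower bound, we choose a metric in which the useful $k$-sparse vectors lie close to the hyperplanes bounding a regular simplex. See Appendix B.3. ∎

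**Remark 5** Inequalities (3) and (5) are equivalent and imply (4), so their constants are optimal too.

The change of operator is necessary. Take $p=k+1$, $\bar w=e_1$, $u=\mathbf 1-e_1$ and $w=\bar w+t(u-\bar w)$ with $1/2<t<1$. Let $A=P+\Lambda(I-P)$, where $P$ projects orthogonally onto the span of $u-\bar w$. The only $k$-sparse points on the line through $u$ and $\bar w$ are these two points, and $u$ is closer to $w$. Hence $\mathcal H_{A,k}(w)\to u$ as $\Lambda\to\infty$, and the expansion ratio is at least $1/t$ in the limit. The worst-case ratio of MHT is thus $2$ for every $k$.

### 3.3. Results for greedy AMT

For $u,w\in\mathbb R^p$ and $0<\alpha\le1$, define $(v,u^+)=\mathrm{Step}(u,w,\alpha)$ by

$$v=\Pi\Big(u+\frac{w-u}{\alpha}\Big),\qquad u^+=(1-\alpha)u+\alpha v.$$

---
**Algorithm 1:** Greedy AMT

**Input:** $w$ and $m$. Set $u_0=w$.

**For** $t=0,\dots,m-1$: compute $(v_t,u_{t+1})=\mathrm{Step}\big(u_t,w,\tfrac4{t+4}\big)$.

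**Output:** $u=\frac{2}{m(m+1)}\sum_{t=1}^mt\,u_t$.

---

**Theorem 6 (Expansion bound of greedy AMT)** *Algorithm 1 makes $m$ calls to $\Pi$ and returns $u\in\mathcal D_m$ such that, for every $\bar w\in\mathcal D$,*

$$\|u-\bar w\|_A^2+\frac12\|u-w\|_A^2\le\Big(1+\frac8m\Big)\|w-\bar w\|_A^2.$$

*In particular, its expansion ratio is at most $1+4/m$.*

**Proof** Each step bounds $\|u_t-\bar w\|_A$ in terms of the progress made toward $w$, and a weighted sum of these bounds telescopes. See Appendix B.4. ∎

MHT does not need to know the target sparsity. This property can also be retained.

**Theorem 7 (All sparsity levels at once)** *For every $A\succeq0$ and $k\ge1$ there is a map $T:\mathbb R^p\to\Sigma_{2k}$, computable with $\mathcal O(k^2)$ MHT calls, such that for all $w$, all $1\le\bar k\le k$ and all $\bar w\in\Sigma_{\bar k}$,*

$$\|T(w)-\bar w\|_A^2\le\Big(1+\frac{25\bar k}{k}\Big)\|w-\bar w\|_A^2.$$

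**Proof** We let greedy steps at different sparsity levels compete, and give denser points larger weights. See Appendix B.5. ∎

**Remark 8** The proof of Theorem 6 uses only that each $v_t$ is at least as close to the query point as $\bar w$ is. A solver that achieves this with $k'$-sparse outputs can replace $\mathcal H_{A,\bar k}$, and the result is then $mk'$-sparse.

### 3.4. Results for continuous operators

Define $\mathcal E_{\rm cont}(k,\bar k,\kappa)$ in the same way as $\mathcal E(k,\bar k)$, with two changes. The map $T$ must be continuous, and $A$ must satisfy $0<\lambda_{\max}(A,k+1)\le\kappa\,\lambda_{\min}(A,2\bar k)$.

**Theorem 9 (The cost of continuity)** *For $1\le\bar k<k$ and $\kappa>1$,*

$$1+\frac{(\kappa-1)\bar k}{k+1}\ \le\ \mathcal E_{\rm cont}(k,\bar k,\kappa)^2\ \le\ 1+\frac{\kappa\bar k}{k-\bar k}.$$

**Proof** The lower bound is a degree argument on a $k$-dimensional sphere of inputs. The upper bound composes a Lipschitz extension with a square-root Lasso. See Appendix B.6. ∎

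**Remark 10** The two excess terms are asymptotically equal as $\kappa$ and $k/\bar k$ grow. A continuous operator with a bounded ratio therefore needs $k=\Omega(\kappa\bar k)$, however much computation it uses. Liu and Barber (2020, Lemma 2) showed that continuity is incompatible with small relative concavity even when $A=I$. For the expansion ratio, the obstruction is governed by $\kappa$.

## 4. Implications

### 4.1. MSE of sparsified estimators

Consider the model $Y=X\bar w+\varepsilon$ with $X\in\mathbb R^{n\times p}$, $\bar w\in\Sigma_{\bar k}$ and independent centered $\sigma^2$-sub-Gaussian errors. Write $H=X^\top X/n$ and $\mathtt{MSE}(\hat w)=\|\hat w-\bar w\|_H^2$.

Let $\tilde w$ be any estimator, for example a posterior mean, and take $\mathcal D=\Sigma_{\bar k}$. By (4), the $m\bar k$-sparse estimator $\hat w=\mathcal T_{H,m}(\tilde w)$ satisfies

$$\mathtt{MSE}(\hat w)\le(1+1/m)^2\,\mathtt{MSE}(\tilde w)$$

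for every design and every realization of the noise. If the true parameter is not sparse, (6) gives an oracle inequality with leading constant one.

### 4.2. An accelerated preconditioned method

Let $A\succ0$ be a preconditioner. We say that a differentiable function $f$ is *$(\mu,L)$-conditioned on $\mathcal D_M$*, with $0<\mu\le L$, if for all $x,y\in\mathcal D_M$,

$$\frac\mu2\|x-y\|_A^2\le f(x)-f(y)-\nabla f(y)^\top(x-y)\le\frac L2\|x-y\|_A^2.\tag{7}$$

---
**Algorithm 2:** One epoch of accelerated AMT

**Input:** $z_0\in\mathcal D$, $L$ and $N$. Set $x_0=z_0$, $\tau_t=\frac2{t+1}$ and $c_t=6L(1-\frac1N)^{t-1}$.

**For** $t=1,\dots,N$:

- **(S1)** Set $y_t=(1-\tau_t)x_{t-1}+\tau_tz_{t-1}$ and $w_t=z_{t-1}-\frac{t}{2c_t}A^{-1}\nabla f(y_t)$.
- **(S2)** Set $u_0=z_{t-1}$. For $j=0,\dots,N-1$, compute $(v_j,u_{j+1})=\mathrm{Step}(u_j,w_t,1/N)$.
- **(S3)** Set $z_t=\frac1N\sum_{j=0}^{N-1}u_j$, $\ q_t=\frac1N\sum_{j=0}^{N-1}v_j$ and $x_t=(1-\tau_t)x_{t-1}+\tau_tq_t$.

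**Output:** the candidate $x_N$ and the next starting point $z^+=\Pi\big(\frac2{N(N+1)}\sum_{t=1}^Nt\,y_t\big)$.

---

**Theorem 11 (Acceleration over an arbitrary set)** *Let $f$ be $(\mu,L)$-conditioned on $\mathcal D_{N^2+1}$ for an integer $N\ge14\sqrt{L/\mu}$. Run $R\ge1$ epochs from any $z^{(0)}\in\mathcal D$, and let $\hat w$ be the candidate with the smallest objective value. Then $\hat w\in\mathcal D_{N^2}$ and*

$$f(\hat w)\le f(\bar w)+2^{-R}\mu\|z^{(0)}-\bar w\|_A^2\qquad\text{for all }\bar w\in\mathcal D.$$

*Each epoch uses $N$ gradients and $N^2+1$ projections.*

**Proof** Step (S2) replaces the proximal step of an accelerated gradient method. It loses a factor $1-1/N$ each time, which amounts to a constant over one epoch. See Appendix C.1. ∎

**Remark 12** With $\kappa=L/\mu$ and $N=\lceil14\sqrt\kappa\rceil$, the output uses $\mathcal O(\kappa)$ points at every accuracy $\epsilon$. The cost is $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ gradients and $\mathcal O(\kappa\log(1/\epsilon))$ projections.

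For $A=I$ and $\mathcal D=\Sigma_{\bar k}$, each projection is ordinary hard thresholding. At the same order of sparsity, the bounds of Liu and Barber (2020) and Axiotis and Sviridenko (2022) are $\mathcal O(\kappa\log(1/\epsilon))$ gradients. Our gradient count is optimal already for $\mathcal D=\mathbb R^p$ (Nesterov, 2004). Under a randomized Small-Set Expansion Hypothesis, no polynomial-time method attains sparsity $\mathcal O(\kappa^{1-c}\bar k)$ for a fixed $c>0$ (Lin et al., 2026).

We now apply the theorem to $F(w)=\frac1{2n}\|Y-Xw\|^2$ and $\mathcal D=\Sigma_{\bar k}$, using the preconditioner of Yuan and Li (2020).

**Corollary 13 (MSE bound with preconditioning)** *Let $\tilde H\succeq0$ satisfy $\|\tilde H-H\|\le\gamma$ with $\gamma>0$, and set $A=\tilde H+\gamma I$. Suppose that $k=(N^2+1)\bar k\le p/2$ and $N\ge14\sqrt\chi$, where*

$$\chi=1+\frac{2\gamma}{\lambda_{\min}(H,2k)}.$$

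*Run $R=\lceil\log_2(2+n\|\bar w\|_H^2/\sigma^2)\rceil$ epochs on $F$, with $L=1$ and $z^{(0)}=0$. Then $\hat w$ is $k$-sparse, and with probability at least $1-\delta$,*

$$\mathtt{MSE}(\hat w)\le\mathcal O\Big(\frac{\sigma^2k\log(ep/k)}n+\frac{\sigma^2\log(1/\delta)}n\Big).$$

**Proof** See Appendix C.2. ∎

**Remark 14** The table compares this with Theorem 9 of Yuan and Li (2020). It omits constants and logarithms, and $\kappa$ denotes the restricted condition number of $H$. Both results assume exact MHT solves, theirs at level $k$ and ours at level $\bar k$.

| | Sparsity | Full gradients | MSE bound in units of $\sigma^2/n$ |
|---|---|---|---|
| Yuan and Li (2020) | at least $\kappa^2\chi^2\bar k$ | $\chi$ | at least $\kappa^2\chi^4\bar k$ |
| Corollary 13 | $\chi\bar k$ | $\sqrt\chi$ | $\chi\bar k$ |

A good preconditioner has $\chi=\mathcal O(1)$. It then gives the best subset selection rate at the true sparsity $\bar k$.

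### 4.3. Fixed-point iterations

Theorem 3 also applies to iterations that minimize no objective. Let $0<\beta<1$, and let $\Phi$ satisfy $\|\Phi(x)-x^*\|_A\le\beta\|x-x^*\|_A$ for all $x$.

**Theorem 15 (Sharp threshold for contractions)** *Let $u_{t+1}=\mathcal T_{A,m}(\Phi(u_t))$.*

1. *If $x^*\in\mathcal D$, then $\|u_t-x^*\|_A\le\big(\beta(1+1/m)\big)^t\|u_0-x^*\|_A$. The iteration thus converges whenever $m>\beta/(1-\beta)$.*
2. *For arbitrary $x^*$, if $m\ge2$ and $b:=\beta^2\frac{m+1}{m-1}<1$, then*
$$\limsup_{t\to\infty}\|u_t-x^*\|_A^2\le\frac{\min_{v\in\mathcal D}\|v-x^*\|_A^2}{1-b}.$$
3. *If $m\le\beta/(1-\beta)$, then for $A=I$ there is a finite set $\mathcal D$ on which every map $T$ into $\mathcal D_m$ fails. That is, for some affine $\beta$-contraction $\Phi$ with fixed point $x^*\in\mathcal D$, the map $T\circ\Phi$ has a fixed point other than $x^*$.*

**Proof** See Appendix C.3. ∎

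**Remark 16** The Bellman operator of a Markov reward process with discount $\beta$ satisfies the assumption when $A$ is the diagonal matrix of stationary probabilities. Combining it with a non-expansive projection gives the classical convergence theory for linear value approximation, while nonlinear approximation can diverge (Tsitsiklis and Van Roy, 1997; see also Jiang and Xie, 2025). At the population level, Theorem 15 restores convergence for every closed model containing the value function, using ensembles of fixed size $\lceil1/(1-\beta)\rceil$.

## 5. Conclusions

Averaging $m$ suitably chosen points gives a projection with expansion ratio $1+1/m$ for every set and every Mahalanobis metric, and this ratio is optimal. A condition number is necessary if the operator must be continuous. Without that requirement, an ordinary projection oracle is enough for near non-expansion and for accelerated optimization at a fixed model size. It remains open whether the exact constant in (3) can be reached with a number of projections polynomial in $m$ alone.

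## References

J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.

K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 22, 2021.

K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *ICML*, 2022.

M. Bădoiu and K. L. Clarkson. Optimal core-sets for balls. *Computational Geometry*, 40(1), 2008.

R. F. Barber and W. Ha. Gradient descent with non-convex constraints: Local concavity determines convergence. *Information and Inference*, 7(4), 2018.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Information Theory*, 39(3), 1993.

A. Belloni, V. Chernozhukov, and L. Wang. Square-root lasso: Pivotal recovery of sparse signals via conic programming. *Biometrika*, 98(4), 2011.

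T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. *IEEE Trans. Information Theory*, 57(7), 2011.

D. Dai, P. Rigollet, and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics*, 40(3), 2012.

D. Hsu, S. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012.

P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS*, 2014.

N. Jiang and T. Xie. Offline reinforcement learning in large state spaces: Algorithms and guarantees. arXiv:2510.04088, 2025.

L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20(1), 1992.

R. Khanna and A. Kyrillidis. IHT dies hard: Provable accelerated iterative hard thresholding. *AISTATS*, 2018.

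P. Kumar and E. A. Yıldırım. An algorithm and a core set result for the weighted Euclidean one-center problem. *INFORMS Journal on Computing*, 21(4), 2009.

G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization*, 26(2), 2016.

X. Li, T. Zhao, R. Arora, H. Liu, and J. Haupt. Stochastic variance reduced optimization for nonconvex sparse learning. *ICML*, 2016.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

H. Liu and R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference*, 9(4), 2020.

B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24(2), 1995.

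Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

J. Shen and P. Li. A tight bound of hard thresholding. *JMLR*, 18(208), 2018.

J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*, 42(5), 1997.

X.-T. Yuan and P. Li. Nearly non-expansive bounds for Mahalanobis hard thresholding. *COLT*, 2020.

## Appendix A. Preliminaries and Technical Lemmas

**Notation.** We write $\langle x,y\rangle_A=x^\top Ay$. A norm without a subscript is Euclidean or spectral. The numbers $\lambda_{\max}(A,s)$ and $\lambda_{\min}(A,s)$ are the extreme values of $x^\top Ax$ over unit vectors in $\Sigma_s$. The vector $\mathbf 1_S$ is the indicator of $S$.

We use the identity

$$\|(1-\alpha)a+\alpha b\|_A^2=(1-\alpha)\|a\|_A^2+\alpha\|b\|_A^2-\alpha(1-\alpha)\|a-b\|_A^2\tag{8}$$

and three standard results.

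- *Kirszbraun's theorem.* A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same Lipschitz constant.
- *Degree.* A continuous self-map of a sphere that is homotopic to the identity is surjective.
- *Hsu et al. (2012, Theorem 2.1).* For the noise of Section 4.1 and an orthogonal projector $P$ of rank at most $s$, we have $\|P\varepsilon\|^2\le\sigma^2(s+2\sqrt{st}+2t)$ with probability at least $1-e^{-t}$.

**Lemma 17** *Let $(v,u^+)=\mathrm{Step}(u,w,\alpha)$. For every $z\in\mathbb R^p$ and $\bar w\in\mathcal D$,*

$$2\langle w-z,\bar w-v\rangle_A+(1-\alpha)\|u-\bar w\|_A^2+\frac1\alpha\|u^+-z\|_A^2-\frac{1-\alpha}\alpha\|u-z\|_A^2\le\|z-\bar w\|_A^2.$$

**Proof** Put $q=u+(w-u)/\alpha$ and $\tilde u=(1-\alpha)u+\alpha\bar w$. Then $u^+-w=\alpha(v-q)$ and $\tilde u-w=\alpha(\bar w-q)$. Since $v=\Pi(q)$, we have $\|u^+-w\|_A^2\le\|\tilde u-w\|_A^2$. Expand both sides around $z$ and use $\tilde u-u^+=\alpha(\bar w-v)$ to get

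$$\|u^+-z\|_A^2+2\alpha\langle w-z,\bar w-v\rangle_A\le\|\tilde u-z\|_A^2.$$

Apply (8) to the right side with $a=u-z$ and $b=\bar w-z$, and divide by $\alpha$. ∎

## Appendix B. Proofs of the Results in Section 3

### B.1. Proof of Lemma 1

After translating $\mathcal D$, we may assume $w=0$. With the other points fixed, the value of $\Psi$ when $v$ occupies position $i$ is a constant plus

$$2\big(\|v\|_A^2+\langle mu-v_i,v\rangle_A\big).$$

At $v=v_i$ the expression in parentheses equals $m\langle u,v_i\rangle_A$. Comparing with $v=\bar w$ gives

$$m\langle u,v_i\rangle_A\le\|\bar w\|_A^2+\langle mu-v_i,\bar w\rangle_A.$$

Averaging over $i$ yields $m\|u\|_A^2\le\|\bar w\|_A^2+(m-1)\langle u,\bar w\rangle_A$, that is,

$$\langle\bar w-u,\ \bar w+mu\rangle_A\ge0.$$

Since $w=0$, we have $\bar w+mu=(\bar w-u)-(m+1)(w-u)$. Substituting this gives (3). ∎

### B.2. Proof of Theorem 3

The function $\Psi$ is continuous and coercive in the variables $A^{1/2}v_i$, which range over a closed set. A minimizer therefore exists, and Lemma 1 applies to it. With $h=u-\bar w$ and $e=w-\bar w$, inequality (3) reads

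$$\frac m{m+1}\|h\|_A^2\le\langle e,h\rangle_A.$$

The Cauchy–Schwarz inequality gives (4). The identity $\|e\|_A^2=\|e-h\|_A^2+2\langle e,h\rangle_A-\|h\|_A^2$ gives (5). Finally, for $m\ge2$, (5) implies

$$\begin{aligned}
\|u-x\|_A^2-\|\bar w-x\|_A^2&=\|u-w\|_A^2-\|\bar w-w\|_A^2+2\langle h,w-x\rangle_A\\
&\le-\frac{m-1}{m+1}\|h\|_A^2+2\|h\|_A\|w-x\|_A\le\frac{m+1}{m-1}\|w-x\|_A^2.
\end{aligned}$$

Taking $\bar w=\Pi(x)$ proves (6). ∎

### B.3. Proof of Theorem 4

Let $m=\lfloor k/\bar k\rfloor$. The upper bound is (4) with $\mathcal D=\Sigma_{\bar k}$.

For the lower bound, take $p=(m+1)\bar k>k$ and split the coordinates into blocks $S_0,\dots,S_m$ of size $\bar k$. Let $P$ be the orthogonal projector onto the vectors that are constant on each block and have sum zero. Its diagonal entries are

$$P_{jj}=\frac1{\bar k}-\frac1p=\frac{m}{(m+1)\bar k}.$$

Set $A=P+\Lambda(I-P)$ with $\Lambda>0$, and $w=\mathbf 1/(m+1)$. Each vector $\mathbf 1_{S_i}-w$ lies in the range of $P$, so

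$$\|w-\mathbf 1_{S_i}\|_A^2=\|w-\mathbf 1_{S_i}\|^2=\frac{m\bar k}{m+1}.$$

Any $u\in\Sigma_k$ has a zero coordinate $j$, say in $S_i$. Take $\bar w=\mathbf 1_{S_i}$. By Cauchy–Schwarz,

$$1=(u_j-\bar w_j)^2\le(A^{-1})_{jj}\|u-\bar w\|_A^2\le(P_{jj}+\Lambda^{-1})\|u-\bar w\|_A^2.$$

Every operator thus has squared expansion ratio at least

$$\Big(\frac{m}{(m+1)\bar k}+\frac1\Lambda\Big)^{-1}\frac{m+1}{m\bar k},$$

which tends to $(1+1/m)^2$ as $\Lambda\to\infty$. ∎

### B.4. Proof of Theorem 6

The first step has $\alpha=1$. Hence $u_1,\dots,u_m$ and the output lie in the convex hull of $v_0,\dots,v_{m-1}$.

Put $E_t=\|u_t-w\|_A^2$, $D_t=\|u_t-\bar w\|_A^2$ and $Q=\|w-\bar w\|_A^2$. For the analysis only, perform one further step at $t=m$. Apply Lemma 17 with $z=w$ and $\alpha=4/(t+4)$, and multiply by $t+4$:

$$tD_t+\frac{(t+4)^2}4E_{t+1}-\frac{t(t+4)}4E_t\le(t+4)Q,\qquad0\le t\le m.$$

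Sum over $t$, drop the nonnegative term in $E_{m+1}$, and use $(t+3)^2-t(t+4)=2t+9$. This gives

$$\sum_{t=1}^m\Big(tD_t+\frac{2t+9}4E_t\Big)\le\frac{(m+1)(m+8)}2\,Q.$$

The left side is at least $\sum_tt(D_t+E_t/2)$. Divide by $m(m+1)/2$ and apply Jensen's inequality. The bound on the ratio follows from $\sqrt{1+8/m}\le1+4/m$. ∎

### B.5. Proof of Theorem 7

**Construction.** Let $v^\circ=\mathcal H_{A,k}(w)$, $u_0=v^\circ$ and $n_0=1$. At step $t$, call a pair $(v,s)$ admissible if $s$ is an integer with $1\le s\le n_t$ and $v\in\Sigma_s\cup\{v^\circ\}$. Its score is

$$g(v,s)=(1-\alpha)\|u_t-v\|_A^2-\|v-w\|_A^2,\qquad\text{where }\alpha=1-\frac{n_t^2}{(n_t+s)^2}.$$

By (8),

$$\|(1-\alpha)u_t+\alpha v-w\|_A^2=(1-\alpha)\|u_t-w\|_A^2-\alpha\,g(v,s).\tag{9}$$

For fixed $s$, the score is therefore maximized over $\Sigma_s$ by $\mathcal H_{A,s}(u_t+(w-u_t)/\alpha)$. Choose an admissible pair $(v_t,s_t)$ of maximal score $g_t$, and set

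$$n_{t+1}=n_t+s_t,\qquad a_t=n_{t+1}^2-n_t^2,\qquad u_{t+1}=\frac{n_t^2u_t+a_tv_t}{n_{t+1}^2}.$$

Let $J$ be the first index with $n_{J+1}>k+1$, and write $\nu=n_{J+1}$. The output is

$$T(w)=\frac1{\nu^2-1}\sum_{t=0}^Ja_tu_t.$$

This is a convex combination of $v^\circ,v_0,\dots,v_{J-1}$, so it has at most $k+n_J-1\le2k$ nonzero entries. There are at most $k+1$ steps, each with at most $k+1$ MHT calls.

**Analysis.** Fix $\bar w\in\Sigma_{\bar k}$, and define $E_t,D_t,Q$ as in B.4. Since $\bar k\le k$, we have $E_0\le Q$. The pair $(v^\circ,1)$ is always admissible, so $g_t\ge-Q$. Equation (9) gives

$$n_{t+1}^2E_{t+1}=n_t^2E_t-a_tg_t.\tag{10}$$

By induction $E_t\le Q$ for all $t$, and hence $D_t\le4Q$. We claim that

$$D_t-Q\le g_t+\frac{8\bar kQ}{n_t}.$$

If $\bar k\le n_t$, then $(\bar w,\bar k)$ is admissible with $\alpha\le2\bar k/n_t$, so $D_t-Q\le g_t+\alpha D_t$ and the claim follows. If $\bar k>n_t$, it follows from $D_t-Q\le3Q\le g_t+4Q$.

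By (10), $\sum_ta_tg_t\le E_0\le Q$. Since $s_t\le n_t$, we have $a_t\le3n_ts_t$, so $\sum_ta_t/n_t\le3(\nu-1)$. Therefore

$$\sum_{t=0}^Ja_t(D_t-Q)\le Q+24\bar k(\nu-1)Q\le25\bar k(\nu-1)Q.$$

Divide by $\nu^2-1$, apply Jensen's inequality, and use $\nu+1>k$. ∎

### B.6. Proof of Theorem 9

**Lower bound.** Put $\mu=(k+1)/(\kappa-1)$. Fix $0<\eta<1$ and an integer $r\ge k+\bar k$. Let $\mathcal N$ be a finite $\eta$-net of the unit sphere $\mathbb S^k\subset\mathbb R^{k+1}$ that contains the standard basis. Let the columns of $\Theta$ consist of $r$ copies of each point of $\mathcal N$, and set

$$A=\Theta^\top\Theta+\mu I.$$

Then $\lambda_{\min}(A,2\bar k)\ge\mu$ and $\lambda_{\max}(A,k+1)\le\mu+k+1=\kappa\mu$. Also $\Theta\Theta^\top\succeq rI$. The matrix $W=\Theta^\top(\Theta\Theta^\top)^{-1}$ thus satisfies $\Theta W=I$ and $\|W\|\le r^{-1/2}$.

Let $T$ be any continuous map into $\Sigma_k$, and define $\phi(y)=\Theta\,T(Wy)$ for $y\in\mathbb S^k$. The image of $\phi$ lies in a finite union of proper subspaces of $\mathbb R^{k+1}$.

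We claim that $\phi(y)=-\tau y$ for some $y\in\mathbb S^k$ and $\tau\ge0$. Otherwise $(1-t)y+t\phi(y)\ne0$ for all $y$ and all $t\in[0,1]$. Then $\phi/\|\phi\|$ is homotopic to the identity and hence surjective. This is impossible, because finitely many proper subspaces do not cover the sphere.

Fix such a $y$, and let $w=Wy$ and $u=T(w)$. Choose $\theta\in\mathcal N$ with $\|\theta-y\|\le\eta$, so that $\theta^\top y>0$. Since $r\ge k+\bar k$, there is a set $S$ of $\bar k$ columns equal to $\theta$ that is disjoint from the support of $u$. Put $\bar w=\mathbf 1_S/\bar k$. Then $\Theta\bar w=\theta$ and $\langle u,\bar w\rangle_A=-\tau y^\top\theta\le0$. Consequently,

$$\|u-\bar w\|_A^2\ge\|\bar w\|_A^2=1+\frac\mu{\bar k},\qquad\|w-\bar w\|_A^2\le\eta^2+\mu\big(r^{-1/2}+\bar k^{-1/2}\big)^2.$$

As $\eta\to0$ and $r\to\infty$, the quotient of these bounds tends to $1+\bar k/\mu=1+(\kappa-1)\bar k/(k+1)$.

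**Upper bound.** Put $\mu=\lambda_{\min}(A,2\bar k)$, $L=\lambda_{\max}(A,k+1)$, $\gamma=L\bar k/(k-\bar k)$ and $B=A+\gamma I$. Then $L_B:=\lambda_{\max}(B,k+1)=\gamma k/\bar k$.

For $v,v'\in\Sigma_{\bar k}$ we have $\|v-v'\|_B^2\le(1+\gamma/\mu)\|v-v'\|_A^2$. The map $A^{1/2}v\mapsto B^{1/2}v$ is thus well defined and Lipschitz on $A^{1/2}\Sigma_{\bar k}$. Kirszbraun's theorem gives a continuous map $w\mapsto z(w)$ with

$$\|z(w)-\bar w\|_B^2\le\Big(1+\frac{\kappa\bar k}{k-\bar k}\Big)\|w-\bar w\|_A^2\qquad\text{for all }\bar w\in\Sigma_{\bar k}.$$

It remains to construct a continuous map $z\mapsto u\in\Sigma_k$ with $\|u-\bar w\|_A\le\|z-\bar w\|_B$.

Choose $c>0$ with $L_B/(k+1)<c^2\le L_B/k$, such that $c^2\xi^\top(B_{SS})^{-1}\xi\ne1$ for every nonempty $S$ and every $\xi\in\{\pm1\}^S$. The last condition excludes only finitely many values. Let $u$ minimize the square-root Lasso objective $\|z-u\|_B+c\|u\|_1$ (Belloni et al., 2011). With $\rho=\|z-u\|_B$, the optimality conditions give a vector $q$ such that

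$$\|q\|_B\le1,\qquad z-u=\rho q,\qquad Bq\in c\,\partial\|u\|_1.$$

*Sparsity.* Suppose that $u$ has at least $k+1$ nonzero entries. Let $\xi$ carry the signs of $k+1$ of them and vanish elsewhere. Then $c(k+1)=\xi^\top Bq\le\sqrt{(k+1)L_B}$, which contradicts the choice of $c$.

*Error bound.* Let $h=u-\bar w$. The subgradient inequality gives

$$\langle z-u,h\rangle_B\ge\rho c(\|u\|_1-\|\bar w\|_1)\ge-\rho c\sqrt{\bar k}\,\|h\|.$$

Since $c^2\bar k\le\gamma$,

$$\|z-\bar w\|_B^2\ge\rho^2-2\rho c\sqrt{\bar k}\,\|h\|+\|h\|_B^2\ge\|h\|_B^2-c^2\bar k\|h\|^2\ge\|h\|_A^2.$$

*Continuity.* Suppose that $u'\ne u''$ are both minimizers. Both convex terms of the objective are then affine on the segment between them. Since $B\succ0$, the residuals along this segment lie on a single ray from the origin.

Choose an interior point $u$ of the segment whose support $S$ is the union of the supports of $u'$ and $u''$. At this point $\rho>0$, so $\|q\|_B=1$. Moreover, $q$ is parallel to $u'-u''$ and is therefore supported on $S$. The optimality conditions give $B_{SS}q_S=c\xi$ with $\xi=\mathrm{sign}(u_S)$. Thus $c^2\xi^\top(B_{SS})^{-1}\xi=1$, which was excluded.

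The minimizer is therefore unique. It is locally bounded in $z$ because $c\|u\|_1\le\|z\|_B$, and its graph is closed. Hence it is continuous in $z$. ∎

## Appendix C. Proofs of the Results in Section 4

### C.1. Proof of Theorem 11

Fix $\bar w\in\mathcal D$ and consider one epoch. The points $x_t,y_t,z_t$ lie in the convex hull of $z_0$ and the $N^2$ points produced in (S2), so (7) applies to them. Since $\tau_1=1$, we have $x_N\in\mathcal D_{N^2}$. Write

$$D_t=\|z_t-\bar w\|_A^2,\qquad\Delta_t=f(x_t)-f(\bar w),\qquad g_t=\nabla f(y_t).$$

**The inner loop.** Lemma 17 with $z=z_{t-1}$ and $\alpha=1/N$ gives, for each $j$,

$$2\langle w_t-z,\bar w-v_j\rangle_A+\Big(1-\frac1N\Big)\|u_j-\bar w\|_A^2+\|u_j-z\|_A^2+N\big(\|u_{j+1}-z\|_A^2-\|u_j-z\|_A^2\big)\le D_{t-1}.$$

Average over $j=0,\dots,N-1$. Using $u_0=z$, the definition of $w_t$ and Jensen's inequality, we obtain

$$\frac t{c_t}g_t^\top(q_t-\bar w)+\Big(1-\frac1N\Big)D_t+\|z_t-z\|_A^2+\|u_N-z\|_A^2\le D_{t-1}.$$

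Now $u_N-z=\frac1N\sum_j(v_j-u_j)=q_t-z_t$. The last two terms on the left therefore sum to at least $\frac12\|q_t-z\|_A^2$. Also $c_t\ge6L/e\ge2L$ for $t\le N$. Multiplying by $c_t$ yields

$$t\,g_t^\top(q_t-\bar w)+L\|q_t-z_{t-1}\|_A^2\le c_tD_{t-1}-c_{t+1}D_t.\tag{11}$$

**The outer loop.** We have $x_t-y_t=\tau_t(q_t-z_{t-1})$, and also

$$x_t-y_t=(1-\tau_t)(x_{t-1}-y_t)+\tau_t(\bar w-y_t)+\tau_t(q_t-\bar w).$$

Apply the upper bound in (7) to the pair $(x_t,y_t)$, and the lower bound to $(x_{t-1},y_t)$ and $(\bar w,y_t)$. This gives

$$\Delta_t\le(1-\tau_t)\Delta_{t-1}-\frac{\mu\tau_t}2\|y_t-\bar w\|_A^2+\tau_tg_t^\top(q_t-\bar w)+\frac{L\tau_t^2}2\|q_t-z_{t-1}\|_A^2.$$

Multiply by $t(t+1)/2$. The last coefficient becomes $Lt/(t+1)\le L$, so (11) implies

$$\frac{t(t+1)}2\Delta_t-\frac{(t-1)t}2\Delta_{t-1}+\frac{\mu t}2\|y_t-\bar w\|_A^2\le c_tD_{t-1}-c_{t+1}D_t.$$

Sum over $t$, and let $\bar y=\frac2{N(N+1)}\sum_tt\,y_t$. By Jensen's inequality, $c_1=6L$ and $N^2\ge196L/\mu$,

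$$\Delta_N+\frac\mu2\|\bar y-\bar w\|_A^2\le\frac{12L}{N(N+1)}D_0\le\frac\mu{16}D_0.$$

**Restarting.** Since $z^+=\Pi(\bar y)$, the triangle inequality gives $\|z^+-\bar w\|_A\le2\|\bar y-\bar w\|_A$. Let $x^{(r)}$ and $z^{(r)}$ be the two outputs of epoch $r$. Then

$$f(x^{(r)})-f(\bar w)+\frac\mu8\|z^{(r)}-\bar w\|_A^2\le\frac\mu{16}\|z^{(r-1)}-\bar w\|_A^2.$$

Multiplying by $2^r$ and summing gives

$$\sum_{r=1}^R2^r\big(f(x^{(r)})-f(\bar w)\big)\le\frac\mu8\|z^{(0)}-\bar w\|_A^2.$$

The left side is at least $(2^{R+1}-2)(f(\hat w)-f(\bar w))$, and $2^{R+1}-2\ge2^R$. The claimed bound follows. ∎

### C.2. Proof of Corollary 13

We have $H\preceq A\preceq H+2\gamma I$. Thus $\|h\|_H^2\le\|h\|_A^2\le\chi\|h\|_H^2$ for all $h\in\Sigma_{2k}$. It follows that $F$ is $(1/\chi,1)$-conditioned on $\mathcal D_{N^2+1}\subseteq\Sigma_k$. Theorem 11 gives

$$F(\hat w)\le F(\bar w)+2^{-R}\|\bar w\|_H^2\le F(\bar w)+\frac{\sigma^2}n.$$

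Let $h=\hat w-\bar w\in\Sigma_{2k}$. Let $Z=n^{-1/2}\max_{|S|=2k}\|P_S\varepsilon\|$, where $P_S$ projects onto the span of the columns of $X$ indexed by $S$. Expanding $F$, we find

$$\frac12\|h\|_H^2\le\frac1n\varepsilon^\top Xh+\frac{\sigma^2}n\le Z\|h\|_H+\frac{\sigma^2}n.$$

Hence $\|h\|_H^2\le4Z^2+4\sigma^2/n$. To bound $Z$, apply the tail inequality of Appendix A with $s=2k$ and $t=\log\binom p{2k}+\log(1/\delta)$, and take a union bound over $S$. ∎

### C.3. Proof of Theorem 15

Part 1 follows by iterating (4) with $\bar w=x^*$. For part 2, (6) with $x=x^*$ gives

$$\|u_{t+1}-x^*\|_A^2\le\min_{v\in\mathcal D}\|v-x^*\|_A^2+b\,\|u_t-x^*\|_A^2,$$

and we sum the geometric series.

For part 3, let $\mathcal D$ be the standard basis of $\mathbb R^{m+1}$, and let $w=\mathbf 1/(m+1)$. The point $u=T(w)$ is a probability vector with $u_i=0$ for some $i$. Put $x^*=e_i$. Then

$$\|u-x^*\|^2=1+\|u\|^2\ge\frac{m+1}m,\qquad\|w-x^*\|^2=\frac m{m+1}.$$

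The affine map

$$\Phi(x)=x^*+\frac{(x-x^*)^\top(u-x^*)}{\|u-x^*\|^2}\,(w-x^*)$$

fixes $x^*$ and has Lipschitz constant $\|w-x^*\|/\|u-x^*\|\le m/(m+1)\le\beta$. It sends $u$ to $w$. Therefore $T(\Phi(u))=u\ne x^*$. ∎
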